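\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{On the Minimum Distortion of Binary ``Beam-Pointing'' Channels under a Peak Cost: A~Counting Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A millimeter-wave base station has to locate its receiver while sending data to it. The binary beam-pointing (BBP) channel models this task by one uniformly distributed direction among $M$, held fixed for $L$ channel uses, with noiseless unit-delayed feedback and an integer limit $B$ on the number of directions covered by each beam. Li and Caire expressed the minimum Hamming distortion of the transmitter's state estimate through a recursively defined sequence. This note gives a short, self-contained proof of their theorem by counting: the largest number of directions that a deterministic strategy can identify is $\min(M,N)$, where $N=1+\sum_{j=1}^{L}\min(B,2^{L-j})$. The proof needs no posterior distribution, convexity argument, or optimization over beam sizes. As a complement, we reprove that capacity and minimum distortion are attained together when the receiver knows the state. Neither proof imposes a divisibility condition on the parameters.
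\end{abstract}

\section{Introduction}
\label{sec:intro}
Millimeter-wave links rely on narrow beams, so the transmitter must first learn in which direction to point \cite{Heath,Chiu}. In joint communication and sensing, it learns this from the echoes of the signals that carry the data. The basic question is then which pairs of rate and estimation error can be achieved \cite{Ahmadipour}.

Li and Caire studied this question for the binary beam-pointing (BBP) channel, a channel with in-block memory in the sense of Kramer \cite{Kramer}. Under a peak cost constraint, they obtained the capacity in \cite{LC-capacity} and the minimum distortion in \cite[Theorem~1]{LC-distortion}, and concluded that both are attained at once (see also the journal paper \cite{LC-journal} and the secrecy extension \cite{Secrecy}). The proof in \cite{LC-distortion} identifies the optimal estimator, computes the posterior of the state, and applies Jensen's inequality. It then minimizes the resulting bound over $L$ real parameters and analyzes a randomized strategy whose prescribed beam sizes need not be integers.\footnote{Our comparisons refer to the proof in \cite{LC-distortion}. We have not been able to consult the text of \cite{LC-journal}.}

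The sensing task is also an adaptive search for one item with tests of bounded size. Katona determined the number of tests needed for zero error \cite{Katona} (see \cite[Theorem~16]{Benevides}). The lower bound in that problem comes from following the branch on which all tests are negative, as in \cite[Theorem~3.1]{Cariolaro}. Bounding a success probability by the number of possible outcome sequences is the counting argument of Baldassini, Johnson, and Aldridge \cite{Baldassini}. Regarding the outcome sequences as codewords is classical in search theory, and was applied to beam alignment by Khalili \emph{et al.} \cite{Khalili}. We borrow all three ideas.

\paragraph*{Contribution}
We prove \cite[Theorem~1]{LC-distortion} for every number of directions, block length, and integer peak cost (Remark~\ref{rem:integer} explains why the cost must be read as an integer). The key observation is that the peak constraint limits only how many directions can have their \emph{first} positive output at a given time. This yields the converse and an optimal deterministic strategy in a few lines each, together with a non-recursive form of the distortion. No outside result is used. Separately, in Section~\ref{sub:strategy}, we recover the capacity-distortion region of \cite{LC-capacity,LC-distortion} with a strategy that is well defined for all these parameters.

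\paragraph*{Notations}
We write $[n]=\{1,\dots,n\}$, $[x]^+=\max(x,0)$, and $y^j=(y_1,\dots,y_j)$. The word $y^{j-1}1$ is $y^{j-1}$ followed by a one. For $j\in[L]$, the set $\beta_j$ consists of the $2^{L-j}$ words in $\{0,1\}^L$ whose first one is in position $j$. The only word in none of these sets is the all-zero word $0^L$. Logarithms are to base two.

\section{System Model}
\label{sec:model}
We use the model of \cite{LC-distortion}, identifying a one-hot state vector with the position of its one, and an input vector with its support. Let $M,L\ge1$ and $B\ge0$ be integers. Transmission lasts for $\ell$ blocks of $L$ channel uses each. The states $S_1,\dots,S_\ell$, called \emph{directions}, are independent and uniform on $[M]$. At use $j$ of block $i$, the transmitter sends a \emph{beam} $X_{i,j}\subseteq[M]$ subject to the peak constraint $|X_{i,j}|\le B$. The output is
\begin{equation*}
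Y_{i,j}=\begin{cases}1,& S_i\in X_{i,j},\\ 0,&\text{otherwise},\end{cases}
\end{equation*}
and the transmitter learns it before the next use.

\begin{definition}
A \emph{strategy} chooses each beam as a function of the past outputs, a message $W$, and private randomness $V$, where $(W,V)$ is independent of the states. It also forms estimates $\hat S_1,\dots,\hat S_\ell\in[M]$ from $W$, $V$, and all the outputs. Distinct one-hot vectors are at Hamming distance $2$, so the \emph{distortion} of the strategy is
\begin{equation*}
\frac1\ell\sum_{i=1}^{\ell}2\Pr[\hat S_i\ne S_i].
\end{equation*}
The \emph{minimum distortion} $D(B)$ is the smallest distortion of a strategy that satisfies the peak constraint.
\end{definition}

The next definition is needed only in Section~\ref{sub:strategy}.

\begin{definition}
A \emph{code} consists of a strategy that satisfies the peak constraint, with $W$ uniform on a finite set $\mathcal W$, and a decoder that guesses $W$ from all the states and outputs. Its rate is $(\log|\mathcal W|)/(\ell L)$. The \emph{capacity-distortion region} is the closure of the set of pairs $(R,\Delta)$, $R\ge0$, for which there are codes of rate at least $R$ and distortion at most $\Delta$ whose decoding error probability vanishes as $\ell\to\infty$.
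\end{definition}

Our converses allow feedback from earlier blocks, and our strategies do not use it. We omit the index $i$ when discussing a single block.

\section{Main Results}
\label{sec:main}
Section~\ref{sub:distortion} contains the whole proof of the distortion formula. Section~\ref{sub:strategy} shows how to send data at capacity with the same distortion.

\subsection{Minimum Distortion}
\label{sub:distortion}
We first decide which output word each direction should produce, and then read off the beams.

\begin{lemma}\label{lem:label}
Give labels in $\{0,1\}^L$ to some of the directions so that, for each $k$, at most $B$ directions have a label in $\beta_k$. Then the beams
\begin{equation}
X_j=\{m:\text{the label of $m$ begins with }Y^{j-1}1\}\label{eq:rule}
\end{equation}
satisfy the peak constraint, and if $S$ has a label, then $Y^L$ is that label.
\end{lemma}
\begin{IEEEproof}
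All words beginning with $Y^{j-1}1$ lie in the same $\beta_k$, so $|X_j|\le B$. If the label of $S$ begins with $Y^{j-1}$, then $Y_j=1$ exactly when the $j$th bit of this label is one. The second claim follows by induction on $j$.
\end{IEEEproof}

Formula \eqref{eq:LC} below is \cite[Theorem~1]{LC-distortion}, with $B=B_{\mathrm{peak}}$.

\begin{theorem}\label{thm:distortion}
Let $M,L\ge1$ and $B\ge0$ be integers. For $j\in[L]$, define
\begin{equation*}
a_j=\min(B,2^{L-j}),\quad
c_j=\min\Big(\frac{M-\sum_{k<j}c_k}{2},\,B\Big),
\end{equation*}
and put $N=1+\sum_{j=1}^La_j$ and $r=M-\sum_{j=1}^Lc_j$. Then
\begin{align}
D(B)&=\frac{2[M-N]^+}{M}\label{eq:count}\\
&=\sum_{j=1}^L\frac{2[c_j-2^{L-j}]^+}{M}+\frac{2[r-1]^+}{M}.\label{eq:LC}
\end{align}
\end{theorem}
\begin{IEEEproof}
\emph{Converse.} Consider any block, and condition on $W$, $V$, and the states of the other blocks. The state $S$ is still uniform, each beam $X_j$ is a function of $Y^{j-1}$, and $\hat S$ is a function of $Y^L$. Hence the correctly estimated directions produce distinct output words. At most one of them produces $0^L$. Those producing a word in $\beta_j$ number at most $|\beta_j|=2^{L-j}$. They also number at most $B$, because they all lie in the beam sent after $j-1$ zeros. So at most $N$ directions are estimated correctly, and $\Pr[\hat S\ne S]\ge[M-N]^+/M$.

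\emph{Achievability.} List $0^L$ and any $a_j$ words from each $\beta_j$, which makes $N$ words. Give distinct labels from this list to $\min(M,N)$ directions, and use the beams \eqref{eq:rule}. Let $\hat S$ be the direction labeled $Y^L$, or any direction if there is none. By Lemma~\ref{lem:label}, the peak constraint holds and every labeled direction is estimated correctly. This proves \eqref{eq:count}.

\emph{Equality of \eqref{eq:count} and \eqref{eq:LC}.} Step $j$ of the recursion removes $c_j$ from what remains of $M$. No step removes more than half, so
\begin{equation*}
c_j\le\tfrac12\Big(M-\sum_{k<j}c_k\Big)\le2^{L-j}r.
\end{equation*}
If $c_j<B$, then step $j$ and all later steps remove exactly half, and both inequalities are equalities. Therefore
\begin{equation}
c_j=\min(B,2^{L-j}r),\qquad j\in[L].\label{eq:level}
\end{equation}
If $r\le1$, then $c_j\le a_j$ for all $j$. Thus $M=r+\sum_jc_j\le N$, and \eqref{eq:count} and \eqref{eq:LC} are both zero. If $r>1$, then $\min(c_j,2^{L-j})=a_j$, that is, $[c_j-2^{L-j}]^+=c_j-a_j$. The nonnegative brackets in \eqref{eq:LC} then add up to $\sum_j(c_j-a_j)+r-1=M-N$, as required.
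\end{IEEEproof}

\begin{example}
Let $M=7$, $L=3$, and $B=2$, so that $N=6$. Label directions $1,\dots,6$ by $100$, $110$, $010$, $011$, $001$, $000$. The first beam is $\{1,2\}$. After the feedback $1$, $0$, $01$, or $00$, the next beam is $\{2\}$, $\{3,4\}$, $\{4\}$, or $\{5\}$, respectively, and all other beams are empty. Only direction $7$ is missed, so $D(2)=2/7$. Formula \eqref{eq:LC} gives the same value from $c_1=c_2=2$ and $c_3=r=3/2$.
\end{example}

\begin{remark}\label{rem:integer}
A real peak cost $B$ admits the same beams as $\lfloor B\rfloor$, so Theorem~\ref{thm:distortion} covers it after rounding down. This convention is implicit in \cite{LC-distortion}, and \eqref{eq:LC} requires it. For $M=4$, $L=2$, and $B=3/2$, the unrounded formula gives $1/4$, whereas the minimum distortion is $D(1)=1/2$.
\end{remark}

\begin{remark}
By \eqref{eq:count}, zero distortion is possible exactly when $M\le N$. This special case is a reformulation of Katona's result \cite{Katona}.
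\end{remark}

\subsection{Estimation Strategy}
\label{sub:strategy}
Many labelings are optimal for sensing, and the choice among them can carry a message. Assume $B\ge1$, so that $r$ and all $c_j$ are positive. Define a probability distribution on $\{0,1\}^L$ by
\begin{equation*}
Q(0^L)=\frac rM,\qquad Q(y)=\frac{c_j}{M2^{L-j}}\quad\text{for }y\in\beta_j.
\end{equation*}
This is the output law used by Li and Caire \cite{LC-distortion}. By the chain rule for entropy, $H(Q)/L$ is their capacity expression, as restated in \cite[Eq.~(19)]{Secrecy}. We realize $Q$ by systematic sampling \cite{Madow}, and treat the feedback rule of a block as one channel input, as in \cite{Kramer}.

\begin{theorem}\label{thm:region}
For integers $M,L,B\ge1$, with the states known at the receiver, the capacity-distortion region is
\begin{equation*}
\{(R,\Delta):\ 0\le R\le H(Q)/L,\ \ \Delta\ge D(B)\}.
\end{equation*}
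\end{theorem}
\begin{IEEEproof}
\emph{Achievability.} Cut $[0,M)$ into half-open intervals $I_y$ of length $MQ(y)$, in the lexicographic order of the words $y$. The words of $\beta_j$ then occupy a single interval of length $c_j\le B$. For $u\in[0,M)$, give direction $m$ the label $f_u(m)=y$, where $I_y$ contains the point $(u+m)\bmod M$. These $M$ points form the set $(u+\mathbb Z)\cap[0,M)$, so a half-open subinterval of length $t$ contains $\lfloor t\rfloor$ or $\lceil t\rceil$ of them. In particular, Lemma~\ref{lem:label} applies and gives $Y^L=f_u(S)$.

We claim that every $f_u$ takes at least $\min(M,N)$ values. If $r\le1$, then all $I_y$ have length at most one by \eqref{eq:level}, so the $M$ labels are distinct. If $r>1$, then $0^L$ is a label, and so are at least $a_j$ words of each $\beta_j$:
\begin{itemize}
\item If $c_j\ge2^{L-j}$, each $I_y$ with $y\in\beta_j$ has length at least one, so all $2^{L-j}$ words occur.
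\item If $c_j<2^{L-j}$, then $c_j=B$ by \eqref{eq:level}. Exactly $B$ directions have a label in $\beta_j$, and these labels are distinct because their intervals are shorter than one.
\end{itemize}
This proves the claim. Taking $\hat S$ to be the smallest direction labeled $Y^L$ therefore attains $D(B)$ for every $u$.

There are only finitely many distinct labelings $f_u$. Each block is thus one use of a discrete memoryless channel whose input is such a labeling $F$ and whose output is $(S,F(S))$. Let $F=f_U$, with $U$ uniform on $[0,M)$ and independent of $S$. Then $F(m)$ has law $Q$ for every $m$, so
\begin{equation*}
I(F;S,Y^L)=H(Y^L|S)=H(Q).
\end{equation*}
By the channel coding theorem \cite[Ch.~7]{CT}, every rate below this mutual information, in bits per block, is achievable with vanishing error probability. Every codeword is a sequence of labelings $f_u$, and so has distortion $D(B)$.

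\emph{Converse.} Theorem~\ref{thm:distortion} gives $\Delta\ge D(B)$. Let $P$ be the law of the output word in any block of any code. Under the conditioning used in the converse of Theorem~\ref{thm:distortion}, the event $Y^L\in\beta_j$ forces $S$ into one fixed beam. Hence $P(\beta_j)\le B/M$. By \eqref{eq:level}, the number $\lambda_j=\log(2^{L-j}r/c_j)$ is nonnegative, and it is zero unless $c_j=B$. Since relative entropy is nonnegative,
\begin{align*}
H(P)&\le-\sum_yP(y)\log Q(y)\\
&=\log\frac Mr+\sum_{j=1}^L\lambda_jP(\beta_j)\\
&\le\log\frac Mr+\sum_{j=1}^L\lambda_j\frac{c_j}{M}=H(Q).
\end{align*}
Write $\mathbf S$ and $\mathbf Y$ for all the states and all the outputs. As $W$ is independent of $\mathbf S$, we have $I(W;\mathbf S,\mathbf Y)\le H(\mathbf Y)\le\ell H(Q)$. For a code with error probability $\varepsilon$, Fano's inequality \cite[Ch.~2]{CT} now gives $(1-\varepsilon)\log|\mathcal W|\le\ell H(Q)+1$. Letting $\ell\to\infty$ and $\varepsilon\to0$ yields $R\le H(Q)/L$.
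\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}
Under an integer peak cost $B$, a deterministic strategy for the BBP channel identifies at most $\min(B,2^{L-j})$ directions whose first positive output occurs at time $j$, and at most one direction with no positive output. A labeling meets all these bounds together whenever there are enough directions, and identifies every direction otherwise. This count gives the minimum distortion formula of Li and Caire. Coding over shifted labelings also recovers their conclusion that optimal sensing costs no rate in this model.

\end{document}
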